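# Streaming Algorithms with Few Passes and Small Memory Are No Better than Local Algorithms for Random k-Satisfiability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probabilistic analysis is given of all algorithms which read a random instance of k-Satisfiability as a stream. The instance has $r$ variables and a linear number of clauses, and $k$ is fixed. An algorithm makes $p$ passes and keeps $s$ bits, and its computation is otherwise unrestricted.

If $p$ is constant and $s=o(r\log r)$ then, with probability approaching one, the algorithm does not beat the best local algorithms by any fixed fraction of the clauses. Conversely, $O(r)$ bits and a constant number of passes come arbitrarily close to any local algorithm, while $O(r\log r)$ bits hold the whole instance. The same is true for a general class of sparse random constraint problems. It is also shown, with no restriction on $p$, that for large $k$ and at least $5\cdot 2^k(\ln k)/k$ clauses per variable, finding a solution with constant probability requires $p(s+r)=\Omega(r\log r)$. No unproved hypothesis is used.

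## 1. Introduction

The subject of this paper is a limit on the probabilistic performance of algorithms for the k-Satisfiability problem (k-SAT). The task is to find a truth assignment which satisfies a given list of clauses of $k$ literals each. The clauses are chosen at random. There are $n$ of them, on $r$ variables, and $n/r$ tends to a constant $\alpha$.

In [6] Chao and Franco showed that the Unit-Clause heuristic, and a generalization of it, find solutions for $\alpha$ up to order $2^k/k$. Their analysis rests on the fact that the remaining clauses stay uniformly distributed, so that a run is described by flow equations. They expected solutions to exist up to order $2^k$, and in [2] it was shown that they exist up to $2^k\ln 2-O(k)$. In [8] a polynomial time algorithm was shown to reach $(1-o_k(1))2^k(\ln k)/k$. In [1] it was shown that the set of solutions shatters at about this ratio.

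The gap between these ratios has been explained only for restricted algorithms. A local algorithm decides each variable from a bounded neighborhood of it. In [11] it was shown that local algorithms do not find the largest independent sets of sparse random graphs, and in [17] that they reach only half the optimum. In [5] it was shown that local and low degree algorithms fail on k-SAT above about $4.911\cdot2^k(\ln k)/k$. These proofs need an algorithm whose output changes little when its input changes little. They do not apply to one which uses hashing, linear algebra, or exhaustive search on a summary of the instance.

In this paper only the memory of the algorithm, $s$ bits, and the number $p$ of its passes over the clauses are restricted. The following is shown.

1. For every $k$, $\alpha$ and constant $p$, beating all local algorithms by a fixed fraction of the clauses, with constant probability, requires $s=\Omega(r\log r)$. This is the order of the length of the input. On the other hand, $O(r)$ bits and a constant number of passes come within any fixed fraction of the best local performance (Theorem 3).
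2. The same holds for other sparse random problems. On random graphs of large constant average degree, a constant number of passes and $o(r\log r)$ bits cannot beat the factor 2 for Independent Set or Chromatic Number (Corollary 1).
3. For large $k$ and $\alpha\ge5\cdot2^k(\ln k)/k$, solving k-SAT with constant probability requires $p(s+r)=\Omega(r\log r)$, even if $p$ grows with $r$ (Theorem 4).

The first result is proved by showing that every such algorithm obeys a system of flow equations, and that a local algorithm can follow any solution of the system. In this sense the method of [6] describes all algorithms of the class.

Several papers give streaming lower bounds for constraint problems, among them [7], [9] and [13]. They concern estimating the optimum, and their bounds are at most linear in $r$, which is the memory needed just to hold an assignment. Worst-case bounds of order $r\log r$ for problems such as connectivity are in [20]. Local algorithms are turned into streaming algorithms in [19], which is the easy direction of Theorem 3. The communication needed to find a falsified clause in an unsatisfiable random formula is studied in [18].

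Four ingredients are adapted from earlier work. Lemma 1 uses the density-restoring idea of [12]. Lemma 2 is a variational form of the pinning lemma of [15] and [16]. The tail estimate in Lemma 4 is the one behind the constant of [5]. The proof of Theorem 4 establishes, for streaming algorithms, an analogue of the edge-vertex entropy inequality of [3] and [4].

## 2. k-Satisfiability and the Probabilistic Model

Fix $k\ge2$, $\alpha>0$, a finite set $A$ of *values* and a finite set $B$ of *marks*. An instance is a list of $n=\lfloor\alpha r\rfloor$ independent clauses $c_e=(u_e,b_e)$. Here $u_e$ is a uniform ordered $k$-tuple of distinct variables and $b_e$ is an independent uniform mark. Given functions $g:A\to[0,1]$ and $f:B\times A^k\to[0,1]$, the *cost* of an assignment $x\in A^r$ is

$$\frac1r\Big(\sum_v g(x_v)+\sum_e f(b_e,x_{u_e})\Big).$$

For k-SAT the values are *true* and *false*, a mark lists the signs of the $k$ literals, $g=0$, and $f$ is 1 exactly when the clause is violated. This is the model $M(n,r,k)$ of [6], with the literals of each clause in random order.

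Entropy $H$, mutual information $I$ and relative entropy use natural logarithms. The $\ell_1$ norm is written $\|\cdot\|$. By Pinsker's inequality, the $\ell_1$ distance between two distributions is at most the square root of twice their relative entropy. Asymptotic notation refers to $r\to\infty$.

The analysis divides the clauses into a constant number $t$ of *blocks*, each of size $(1+o(1))n/t$. A clause is *crowded* if it shares a variable with another clause of its block. The uncrowded clauses are initially *live*, and some of them will later be *killed*.

The *type* of a variable $v$ is the vector $\theta\in\{0,1,\dots,k\}^t$ in which $\theta_j=a$ if $v$ is the $a$-th variable of a live clause of block $j$, and $\theta_j=0$ if there is no such clause. A second moment calculation shows that, for each $j$ and $a\geq1$, the initial fraction of variables with $\theta_j=a$ tends in probability to $\xi=(\alpha/t)e^{-k^2\alpha/t}$. The blocks are independent and symmetric in the variables, so the initial frequencies of types tend to the corresponding product distribution $\pi$. In particular, at most $(k^2\alpha^2/t+o(1))r$ clauses are crowded.

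## 3. The Algorithms

A *streaming algorithm* reads the list of clauses $p$ times in the same order and keeps $s$ bits between clauses. Its new memory is an arbitrary function of its old memory, the current clause, the position in the run and a random string of unlimited length. Its output is an arbitrary function of the final memory and the random string. A different algorithm may be used for each $r$. An algorithm which writes out values as it goes is covered by adding $O(r)$ to $s$.

A *local algorithm* of radius $R$ gives every variable and clause an independent uniform seed from $[0,1]$. It computes $x_v$ by a fixed measurable rule from the part of the instance reachable from $v$ through at most $R$ clauses. The rule sees marks, positions within clauses and seeds, but not names. Let $LOC$ be the infimum, over all local algorithms of all radii, of the upper limit of the expected cost.

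Two auxiliary procedures are used. Both take $T=pt$ *turns*, and turn $\tau$ belongs to the block $i(\tau)\equiv\tau \pmod t$.

The first procedure publishes a run of a streaming algorithm $X$, together with some further information. Its blocks are consecutive segments of the list, and $0<\delta<1$ is a constant. Probabilities and entropies inside it are conditional on the announcements made so far, and all choices follow a fixed rule.

*DIALOGUE*($X$):

> Announce the random string, the crowded clauses with their places, and all types
>
> For $\tau=1$ to $T$, with $j=i(\tau)$:
>> Announce the memory of $X$ after it has next read block $j$
>>
>> Repeat
>>> (R1) If some function $Y$ of block $j$ has $\sum_{e\in\text{block }j}I(c_e;Y)>r^{2/3}(H(Y)+1)$, announce $Y$
>>>
>>> (R2) Otherwise, if $pr(u_e=u)>r^{\delta-k}$ for some live $e$ in block $j$ and some tuple $u$, announce whether $u_e=u$, and if so kill $e$
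>>
>> Until neither rule applies

Each application of a rule shrinks the set of possible instances or kills a clause, so the procedure stops. Let $\Pi_0$ be the first announcement and $\Pi_\tau$ the record at the end of turn $\tau$. The current types are functions of $\Pi_\tau$, and the output $x$ is a function of $\Pi_T$. Let $N$ be the number of clauses killed.

The second procedure is a local algorithm driven by a *table*. A table has finite label sets $A_0,\dots,A_T$. Each is the product of the set of types with a finite set, and for $A_T$ that set is $A$. A *history* through turn $\tau$ is an element of $A_0\times\dots\times A_\tau$. The table gives a distribution $\nu_\tau$ on these histories, and measures $\mu_{j,\tau}$ on tuples $(b,h_1,\dots,h_k)$ of a mark and $k$ histories. Let $\mu^\circ_{j,\tau}$ be the restriction of $\mu_{j,\tau}$ to tuples whose last labels have $\theta_j\ne0$. Three conditions are required.

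(T1) The type has distribution $\pi$ under $\nu_0$, and
$$\mu_{j,0}(b,h_1,\dots,h_k)=\frac{\xi}{|B|}\prod_{a=1}^k\nu_0(h_a\mid\theta_j=a).$$

(T2) For $\tau\geq 1$, forgetting the last labels maps $\nu_\tau$ to $\nu_{\tau-1}$ and $\mu_{j,\tau}$ to $\mu^\circ_{j,\tau-1}$. The marginal of $h_a$ under $\mu_{j,\tau}$ is the restriction of $\nu_\tau$ to histories which had $\theta_j=a$ at turn $\tau-1$.

(T3) On the support of $\mu_{i(\tau),\tau}$, turn $\tau$ either changes no type or only sets coordinate $i(\tau)$ of all $k$ types to 0. On the support of $\nu_\tau$, it leaves unchanged any type whose coordinate $i(\tau)$ is already 0.

*FLOW*:

> Put each clause in a uniformly random block and compute the types
>
> Give each variable a label drawn from $\nu_0$ conditioned on its type
>
> For $\tau=1$ to $T$, with $j=i(\tau)$:
>> For each live clause of block $j$, draw new labels for its $k$ variables from $\mu_{j,\tau}$, conditioned on its mark and their histories, and kill it if the new labels have $\theta_j=0$
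>>
>> For each other variable, draw a new label from $\nu_\tau$ conditioned on its history
>
> Output the values contained in the last labels

If a condition has measure zero, fixed labels with unchanged types are used. *FLOW* is a local algorithm of radius at most $T+2$.

## 4. Analysis of the Algorithms

We first analyze *FLOW*. Next we show that *DIALOGUE* produces a table which *FLOW* can follow. The main results come last.

Call a table *$\epsilon$-balanced* if there are transition kernels $K_\tau$, from histories to new labels, which satisfy the flow equations

$$\|\nu_\tau-\nu_{\tau-1}K_\tau\|\le\epsilon,\qquad \|\mu_{j,\tau}-\mu^\circ_{j,\tau-1}K_\tau^{\otimes k}\|\le\epsilon\quad\text{for all } j\ne i(\tau).\tag{1}$$

Here a kernel appends a label to a history. Thus the variables of a clause move almost independently, except in the turns of its own block. The *cost* of a table is
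$$\nu_T(g)+\alpha-\sum_j\mu^\circ_{j,T}(1-f),$$
where $f$ and $g$ are integrated using the values in the last labels. This charges 1 for every clause which is not live at the end.

**Theorem 1:**

For every $\epsilon$-balanced table, $LOC$ is at most the cost of the table plus $(t+1)(k+3)^T\epsilon$.

**Proof:**

Run *FLOW*. Count the variables with each history through turn $\tau$. Also count, by mark and histories, the clauses of block $j$ which were live when turn $\tau$ began (for $\tau=0$, the uncrowded clauses). We show by induction that these counts, divided by $r$, tend in probability to constants $\hat\nu_\tau$ and $\hat\mu_{j,\tau}$. Throughout, condition on which places of the list go to which block.

Let $\tau\ge1$ and $i=i(\tau)$. The limits $\hat\mu_{i,\tau}$ and $\hat\nu_\tau$ exist by the law of large numbers. Write $\hat\nu_\tau=\hat\nu_{\tau-1}\hat K_\tau$.

The joint probability of an instance and of all histories through turn $\tau-1$ is a product. One factor depends only on the histories, and each other factor depends on the histories and one block. Hence the blocks are independent given the histories. Moreover, the distribution of each block is invariant under permutations of the variables which preserve histories.

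Now let $j\ne i$. The new labels depend only on block $i$, the histories and fresh seeds. Condition on the histories, on block $j$, and on the number of new labels of each kind in each class of equal histories. The new labels are then arranged uniformly within each class. The live clauses of block $j$ are disjoint, so the first two moments for sampling without replacement give

$$\hat\mu_{j,\tau}=\hat\mu^\circ_{j,\tau-1}\hat K_\tau^{\otimes k}.\tag{2}$$

For $\tau=0$, the same argument with permutations preserving $\theta_j$ shows, by (T1), that $\hat\nu_0=\nu_0$ and $\hat\mu_{j,0}=\mu_{j,0}$.

Let $d_\tau$ be the largest of $\|\hat\nu_\tau-\nu_\tau\|$ and the distances $\|\hat\mu_{j,\tau}-\mu_{j,\tau}\|$, and put $d=d_{\tau-1}$. The measures $\hat\mu_{i,\tau}$ and $\mu_{i,\tau}$ arise from their predecessors by the same kernel, so they differ by at most $d$. By (T2), $\|\hat\nu_\tau-\nu_\tau\|\le(k+1)d$. Then (1) gives

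$$\|\hat\nu_{\tau-1}\hat K_\tau-\hat\nu_{\tau-1}K_\tau\|\le(k+2)d+\epsilon.$$

The $k$ marginals of $\hat\mu^\circ_{j,\tau-1}$ sum to at most $\hat\nu_{\tau-1}$. So replacing $\hat K_\tau$ by $K_\tau$ in (2) changes it by at most $(k+2)d+\epsilon$. Using (1) again, $d_\tau\le(k+3)d+2\epsilon$. Since $d_0=0$, we get $d_T\le(k+3)^T\epsilon$.

Each clause costs at most 1. The upper limit of the expected cost of *FLOW* therefore exceeds the cost of the table by at most $(t+1)d_T$. ∎

We turn to *DIALOGUE*. Let $G$ be an event, determined by the instance and the random string, which has probability at least $\gamma-o(1)$ along an infinite sequence of $r$, where $\gamma>0$. For each large $r$ in the sequence, fix a value of $\Pi_0$ such that $pr(G\mid\Pi_0)\ge\gamma/2$ and the type frequencies tend to $\pi$. *All probabilities in the analysis of DIALOGUE are conditional on this value.* The sample space is then finite.

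The blocks remain independent. Block $j$ has $n_j=(\xi+o(1))r$ uncrowded places. They are filled by $k$ independent uniform bijections onto the sets $\{v:\theta_j(v)=a\}$, and by independent uniform marks.

Every later announcement is a function of the earlier record and one block. Therefore the blocks are independent given $\Pi_\tau$, and the conditional distribution of a block changes only in its own turns.

**Lemma 1:**

For large $r$ and all $0\le\tau\le T$:

a) $pr(u_e=u\mid\Pi_\tau)\le r^{\delta-k}$ for every live $e$ and every $u$.

b) $\sum_eI(c_e;Z\mid\Pi_\tau)\le t\,r^{2/3}(H(Z)+1)$ for every function $Z$ of the instance.

c) $E\{N\}\le Ts/(\delta\ln r)+o(r)$.

**Proof:**

We first check that neither rule applies to a block before its first turn. For (R2) this holds because $n_j^{-k}=O(r^{-k})$. For (R1), divide the uncrowded places into $O(\sqrt r)$ groups of size at most $\sqrt r$. In each group, the sum of the entropies of the clauses exceeds their joint entropy by at most
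$$k\sum_{l<\sqrt r}\ln\frac{n_j}{n_j-l}=O(1).$$
So each group contributes at most $H(Y)+O(1)$ to $\sum_e I(c_e;Y)$.

It follows that neither rule applies to any block at the end of any turn. This gives a).

For b), let $e$ lie in block $j$ and let $F$ denote the other blocks. By independence, $I(c_e;Z\mid\Pi_\tau)\le I(c_e;Z\mid\Pi_\tau,F)$. Once $F$ is fixed, $Z$ is a function of block $j$, to which (R1) does not apply. Average over $\Pi_\tau$ and $F$, and sum over $j$.

For c), consider first the sum of the entropies of the single clauses, given the current record. It starts at $O(r\ln r)$, and no announcement raises it in expectation. An announcement $Y$ made by (R1) lowers it in expectation by at least $r^{2/3}H(Y)$. So these announcements have expected total entropy $O(r^{1/3}\ln r)$.

Now put
$$D=k\ln r\cdot(\text{number of live clauses})+n\ln|B|-(\text{entropy of the instance given the current record}).$$
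The variables of all clauses which are not live are known, so $D\ge0$. Initially $D=O(r)$, since $\ln n_j!=n_j\ln r-O(r)$.

A memory announcement raises $D$ in expectation by at most $s\ln2$, and an application of (R1) by $H(Y)$. Suppose (R2) is applied with $q=pr(u_e=u)$. The answer has entropy at most $q\ln(1/q)+q$, so the expected change of $D$ is at most
$$q\ln(1/q)+q-qk\ln r\le-q(\delta\ln r-1).$$
Summing over all announcements gives $(\delta\ln r-1)E\{N\}\le Ts\ln2+O(r)$, which implies c). ∎

The next lemma shows that a short piece of side information makes any family of labels nearly independent.

**Lemma 2:**

Let $\Lambda>0$, and let all random variables be defined on one finite probability space.

a) For any finite family of pairs $(Y_l,S_l)$ there is a random variable $Z$ with $H(Z)\le\sum_lH(Y_l)/\Lambda$ such that, for every $Z'$,
$$\sum_lI(Y_l;Z'\mid S_l,Z)\le\Lambda H(Z').$$

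b) Suppose $Y_1,\dots,Y_r$ take at most $q$ values each, and $\sum_vI(Y_v;Z'\mid W)\le\Lambda H(Z')$ for every $Z'$. Let $u$ be an independent uniform element of $\{1,\dots,r\}^k$. Then, for every $Z'$,
$$E\Big\|\mathrm{law}(Y_u\mid W,Z')-\bigotimes_{a=1}^k\mathrm{law}(Y_{u_a}\mid W)\Big\|\le\sqrt{2k\Lambda(H(Z')+k\ln q)/r},$$
where the laws are computed for each fixed $u$.

**Proof:**

a) Choose $Z$ to minimize $\sum_lH(Y_l\mid S_l,Z)+\Lambda H(Z)$. Comparing $Z$ with a constant gives the first bound. Comparing it with the pair $(Z,Z')$ gives the second.

b) For fixed $u$, the expected relative entropy of the two distributions is
$$\sum_aI(Y_{u_a};Z',Y_{u_1},\dots,Y_{u_{a-1}}\mid W).$$
Average the $a$-th term over $u_a$ and apply the hypothesis. Then use the inequalities of Pinsker and Jensen. ∎

**Lemma 3:**

Let $Z$ be a function of the instance with $H(Z)=O(r^{1/4})$. Let $c'_e=(u'_e,b'_e)$ be drawn from $\mathrm{law}(c_e\mid\Pi_\tau)$, independently of the instance given $\Pi_\tau$. Then, uniformly in $\tau$:

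a) $\sum_e\|\mathrm{law}(\Pi_\tau,Z,c_e)-\mathrm{law}(\Pi_\tau,Z,c'_e)\|=O(r^{23/24})$.

b) For every $\phi\ge0$, and $u$ as in Lemma 2,
$$E\sum_{e\text{ live}}\phi(\Pi_\tau,Z,u'_e)\le n\,r^\delta\,E\,\phi(\Pi_\tau,Z,u).$$

**Proof:**

The term for $e$ in a) is at most $\sqrt{2I(c_e;Z\mid\Pi_\tau)}$. Apply the Cauchy-Schwarz inequality and Lemma 1b. Part b) follows from Lemma 1a. ∎

We will twice select a value of side information $Z$ which determines whether $G$ occurs. Suppose a bounded number of nonnegative error terms, each a function of $Z$, have mean $o(1)$. Since $pr(G)\ge\gamma/2$, Markov's inequality gives a value $z$ such that

$$Z=z\text{ implies }G,\qquad\text{all the errors are }o(1),\qquad E\{N\mid Z=z\}\le4E\{N\}/\gamma.\tag{3}$$

**Theorem 2:**

Let $p$ and $\rho$ be constants. Suppose that, for infinitely many $r$, a $p$-pass algorithm with $s\le\rho r\ln r$ achieves cost at most $c_0$ with probability at least $\gamma$. Then for every $t$ and every $\epsilon>0$ there is an $\epsilon$-balanced table of cost at most
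$$c_0+k^2\alpha^2/t+64T^2\rho/\gamma.$$

**Proof:**

Let $G$ be the event that the cost is at most $c_0$, and run *DIALOGUE* with $\delta=1/(16T)$. We define labels backwards in time, so that each label contains a forecast of the next one.

Let $Z_{T+1}$ be the indicator of $G$. Let $Y_T(v)$ consist of the final type of $v$ and its output value $x_v$.

Suppose $Y_\tau(v)\in A_\tau$ has been defined for all $v$ as a function of $(\Pi_\tau,Z_{\tau+1},\dots,Z_{T+1})$. Apply Lemma 2a to these labels, with every $S_l$ equal to $(\Pi_{\tau-1},Z_{\tau+1},\dots,Z_{T+1})$ and with $\Lambda=r^{1-4\delta\tau}$. This gives $Z_\tau$ with $H(Z_\tau)=O(r^{4\delta\tau})$. Put
$$W_\tau=(\Pi_{\tau-1},Z_\tau,\dots,Z_{T+1}).$$
Fix a finite $\epsilon$-net of the distributions on $A_\tau$. Let $Y_{\tau-1}(v)$ consist of the type of $v$ after turn $\tau-1$ and the point of the net nearest to $\mathrm{law}(Y_\tau(v)\mid W_\tau)$. Let $K_\tau$ draw a new label from the distribution stored in the last label. The label sets and kernels do not depend on $r$.

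Let $Z=(Z_1,\dots,Z_{T+1})$, so that $H(Z)=O(r^{1/4})$. All labels through turn $\tau$ are functions of $(\Pi_\tau,Z)$. Apply Lemma 2b with $W=W_\tau$ and $Z'=(Z_1,\dots,Z_{\tau-1})$, which has entropy $O(r^{4\delta(\tau-1)})$. This gives

$$E\Big\|\mathrm{law}(Y_\tau(u)\mid\Pi_{\tau-1},Z)-\bigotimes_a\mathrm{law}(Y_\tau(u_a)\mid W_\tau)\Big\|=O(r^{-2\delta}).\tag{4}$$

For each value $z$ of $Z$, define $\nu_\tau$ and $\mu_{j,\tau}$ by counting histories as in the proof of Theorem 1, dividing by $r$, and taking expectations given $Z=z$. Conditions (T2) and (T3) hold by construction. Below, an error is called *small* if its mean over $z$ is $o(1)$.

The labels $Y_0$ are determined by $z$. At time 0 the variables and the mark of $c'_e$ are independent, and each is uniform on its range. So Lemma 3a gives (T1) with a small error. Taking one coordinate in (4) gives the first inequality of (1) with a small additional error.

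For the second inequality of (1), let $j\ne i(\tau)$. In the definition of $\mu_{j,\tau}$, replace each $c_e$ by the copy $c'_e$ of Lemma 3. This changes $\mu_{j,\tau}$ and its marginal $\mu^\circ_{j,\tau-1}$ by a small error.

Turn $\tau$ changes neither the conditional distribution of block $j$ nor its set of live clauses. Hence $c'_e$ is independent of the instance given $\Pi_{\tau-1}$ alone. Condition on $(\Pi_{\tau-1},Z,c'_e)$. The old histories of the variables of $c'_e$ are then fixed, and their new labels have the first distribution in (4), taken at $u=u'_e$.

By (4) and Lemma 3b, replacing this distribution by the product in (4) causes an error of mean $O(r^{-\delta})$. Rounding the $k$ factors to the net adds at most $k\epsilon$ per clause, and the block has at most $r/k$ live clauses. This proves (1) with a small additional error.

Choose $z$ as in (3), and pass to a subsequence along which all the measures converge. The limit is an $\epsilon$-balanced table. On $G$, the variables and the live clauses together cost at most $c_0$. The crowded clauses add at most $k^2\alpha^2/t$. By (3) and Lemma 1c, the killed clauses add at most $4T\rho/(\gamma\delta)=64T^2\rho/\gamma$. ∎

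The label sets in this proof grow very quickly with $T$. To allow a growing number of passes we will instead use a property of k-SAT itself. Put $\omega=(\ln k)/k$. For a product distribution $m=\bigotimes_v m_v$ on truth assignments, let $w_m(c)$ be the product of the probabilities that the literals of the clause $c$ are false.

**Lemma 4:**

Let $k$ be sufficiently large and $\alpha\ge5\cdot2^k\omega$. With probability approaching 1 under $M(n,r,k)$, every product distribution $m$ with $\sum_vH(m_v)\ge3.5\,\omega r$ satisfies
$$\sum_ew_m(c_e)\ge3.55\,\omega r.$$

**Proof:**

Fix $m$. Let $S=-\ln m_v(y)$, where $v$ is uniform and $y$ is drawn from $m_v$. Then $E\{S\}\ge3.5\,\omega$ and $E\{(S-\ln k)^+\}\le1/k$, so
$$E\{\min(S/\ln k,1)\}\ge(3.5-1/\ln k)/k.$$
Convexity gives $3.5^{-y}\le1-\frac57\min(y,1)$ for $y\ge0$. For independent copies $S_a$ of $S$ and large $k$, Markov's inequality now gives
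$$pr\Big(\sum_{a=1}^kS_a<1.001\ln k\Big)\le3.5^{1.001}e^{-2.5+1/\ln k}<0.288.$$

Put $w_0=k^{-1.001}$. For a clause $c$ of $k$ independent uniform literals,
$$E\{\min(w_m(c),w_0)\}\ge2^{-k}\,pr\Big(\sum_aS_a\ge1.001\ln k\Big)\ge0.712\cdot2^{-k}.$$
Round every $m_v(y)$ down to a multiple of $k^{-3}$. This can only decrease $w_m(c)$, and it lowers its mean by at most $2k^{-2}2^{-k}$. Requiring distinct variables changes means by $O(1/r)$. So the rounded and truncated weights of the $n$ clauses are independent, lie in $[0,w_0]$, and have total mean at least $0.711\cdot 2^{-k}n\ge(3.555-o(1))\omega r$.

By the Chernoff bound, their sum is below $3.55\,\omega r$ with probability at most $\exp(-c_1rk^{0.001}\ln k)$, where $c_1>0$ is absolute. There are at most $(k^3+1)^{2r}$ possible roundings. For large $k$ a union bound completes the proof. ∎

The main results follow.

**Theorem 3:**

Fix a problem as in Section 2, and fix $\beta>0$.

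a) Some streaming algorithm with $O(1)$ passes and $O(r)$ bits has expected cost at most $LOC+\beta$ for all large $r$.

b) Fix $p$ and $\gamma>0$, and put $t=\lceil2k^2\alpha^2/\beta\rceil$. For all large $r$, every $p$-pass algorithm which achieves cost at most $LOC-\beta$ with probability at least $\gamma$ has
$$s\ge\frac{\gamma\beta}{200\,p^2t^2}\;r\ln r.$$

**Proof:**

a) Take a local algorithm, of radius $R$, whose expected cost has upper limit below $LOC+\beta/2$. For a large constant $\Delta$, all but an arbitrarily small expected fraction of the radius $R$ neighborhoods are trees with degrees at most $\Delta$. There are finitely many such trees. On each of them the rule agrees, with probability arbitrarily near 1, with a rule which reads only a bounded number of bits of each seed. Degrees have bounded second moment, so changing the output on a sufficiently small expected fraction of the variables changes the expected cost by less than $\beta/2$.

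For each place in the list and each position in the clause, store a description of the depth $d$ branch which the variable in that position sees through that clause. For each variable, store the multiset of these descriptions. Use an overflow symbol where a degree exceeds $\Delta$. The descriptions contain no names, so each takes $O(1)$ bits.

When a clause is read, its branches of depth $d+1$ are computed from the multisets of its variables, with its own contributions removed. Thus $R$ passes produce all the tree neighborhoods, and the rule is applied to them.

b) Suppose this fails for infinitely many $r$. Apply Theorem 2 with $c_0=LOC-\beta$ and $\rho=\gamma\beta/(200T^2)$, and then Theorem 1. This gives
$$LOC\le LOC-\beta+\beta/2+0.32\,\beta+(t+1)(k+3)^T\epsilon,$$
which is false for small $\epsilon$. ∎

For graphs we use the theorem of Rahman and Virág [17]. For every $\epsilon>0$ and all large $d$, an independent set produced by a local algorithm on the random graph of average degree $d$ has limiting density at most $(1+\epsilon)(\ln d)/d$. By contrast, as $d$ grows the optimal density is asymptotic to $2(\ln d)/d$ [10], and the chromatic number to $d/(2\ln d)$ [14].

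**Corollary 1:**

Fix $\epsilon>0$, a sufficiently large $d$, and a constant number of passes. Let the input be $\lfloor dr/2\rfloor$ random edges on $r$ vertices. Finding an independent set of size $(1+\epsilon)r(\ln d)/d$ with probability bounded away from zero requires $\Omega(r\log r)$ bits. So does finding a proper coloring with at most $d/((1+\epsilon)\ln d)$ colors.

**Proof:**

Take $k=2$, $\alpha=d/2$, $A=\{0,1\}$, $g(y)=1-y$ and $f(y_1,y_2)=y_1y_2$. From the vertices of value 1, delete the first endpoint of every edge which joins two of them. This local operation leaves an independent set whose density is at least 1 minus the cost. Hence $1-LOC\le(1+\epsilon/2)(\ln d)/d$ by [17].

Now apply Theorem 3b with $\beta=\epsilon(\ln d)/(2d)$. For colorings, output the largest color class. ∎

**Theorem 4:**

For every sufficiently large $k$ and every $\alpha\ge5\cdot2^k(\ln k)/k$ there are $\beta,c>0$ with the following property. Fix $\gamma>0$ and let $r$ be large. Suppose a streaming algorithm, given an instance from $M(n,r,k)$, outputs with probability at least $\gamma$ an assignment which violates at most $\beta r$ clauses. Then
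$$p(s+r)\ge c\,\gamma\,r\ln r.$$

**Proof:**

The idea is to stop at the turn in which the entropy of the output first becomes small. By Lemma 4, the entropy that remains is too little to remove the violations that remain.

The constants $t$, $\beta$, $c<1$ and $0<\eta<1/2$ are chosen at the end. Suppose the claim fails for infinitely many $r$. Then $T=O(\ln r)$. Let $G$ be the event that the output $x$ violates at most $\beta r$ clauses and the instance has the property of Lemma 4. Run *DIALOGUE* with $\delta=1/20$.

*Side information.* Apply Lemma 2a to the pairs $(x_v,(\Pi_\tau,1_G))$, for all $v$ and $\tau$, with $\Lambda=r^{4/5}$. This gives $Z_1$ with $H(Z_1)=O(r^{1/5}\ln r)$. Put $W_\tau=(\Pi_\tau,1_G,Z_1)$.

Let $\sigma$ be the first $\tau\ge0$ at which the entropies of the distributions $\mathrm{law}(x_v\mid W_\tau)$ sum to at most $3.51\,\omega r$. It exists because $\Pi_T$ determines $x$. Put $Z=(1_G,Z_1,\sigma)$.

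Apply Lemma 2b with $Z'=\sigma$, and then Lemma 3. Each of the following has mean $O(r^{24/25})$, uniformly in $\tau$:

$$\sum_v\|\mathrm{law}(x_v\mid\Pi_\tau,Z)-\mathrm{law}(x_v\mid W_\tau)\|,\tag{5}$$

$$\sum_{e\text{ live}}\Big\|\mathrm{law}(x_u\mid\Pi_\tau,Z)-\bigotimes_a\mathrm{law}(x_{u_a}\mid\Pi_\tau,Z)\Big\|_{u=u_e},\tag{6}$$

$$\sum_e\|\mathrm{law}(c_e\mid Z)-\mathrm{law}(c_e)\|.\tag{7}$$

In (6) the distance is computed for each fixed tuple $u$ and then evaluated at $u_e$. For $e$ outside block $i(\tau)$ we also have
$$I(c_e;\Pi_\tau\mid\Pi_{\tau-1},Z)\le I(c_e;\Pi_\tau,Z\mid\Pi_{\tau-1})=I(c_e;Z\mid\Pi_\tau).\tag{8}$$
By Lemma 1b these terms sum to $O(r^{11/12})$.

Even after summing over all turns, each of the errors (5) to (8) has mean $o(r)$. Divide them by $r$ and choose $z$ as in (3). From now on condition on $Z=z$, so that $\sigma$ is a fixed number.

Obtain $y$ from $x$ by flipping each value independently with probability $\eta$. Let $m_{\tau,v}=\mathrm{law}(y_v\mid\Pi_\tau)$, let $m_\tau$ be the product of these distributions, and let $H_\tau=\sum_vH(y_v\mid\Pi_\tau)$.

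The noise cannot lower the entropy of a bit, and it raises it by at most the binary entropy $h(\eta)$. Binary entropy is uniformly continuous. So (5) and the definition of $\sigma$ give
$$H_\sigma\le(3.51\,\omega+h(\eta)+o(1))r.\tag{9}$$
They also show that, if $\sigma\ge1$, then $m_{\sigma-1}$ has entropy at least $3.5\,\omega r$ with probability $1-o(1)$.

*A potential.* Define
$$J_e(\tau)=\ln pr(y_{u_e}\mid c_e,\Pi_\tau)-\sum_{v\in u_e}\ln m_{\tau,v}(y_v).$$
Because of the noise, $|J_e(\tau)|\le k\ln(1/\eta)$. Since $\Pi_T$ determines $x$, we have $J_e(T)=0$.

If $\sigma\ge1$, set aside block $i(\sigma)$. Let $\Phi_\tau$ be the expected sum of $J_e(\tau)$ over the clauses which are live after turn $\tau$ and not set aside. We bound the expected decrease of this sum in turn $\tau$, first keeping all the clauses which were live when the turn began.

Consider block $i(\tau)$. The first term of $J_e$ does not decrease in expectation, since conditioning reduces entropy. The live clauses of the block are disjoint, and the set of their variables is determined by $\Pi_{\tau-1}$. For every $v$, the increase of $\ln m_{\tau,v}(y_v)$ in this turn has nonnegative expectation given $\Pi_{\tau-1}$. The expected decrease from this block is therefore at most $H_{\tau-1}-H_\tau$.

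Next let $e$ lie in another block. For a fixed tuple $u$, write $P^u_\tau=\mathrm{law}(y_u\mid\Pi_\tau)$, and put
$$J'_e(\tau)=\ln pr(y_{u_e}\mid c_e,\Pi_\tau)-\ln P^{u_e}_\tau(y_{u_e}).$$
All the probabilities involved are at least $\eta^k$. By (6), replacing $J$ by $J'$ causes a total error of $o(r)$ over all turns.

Condition on $\Pi_{\tau-1}$, and let $Q(\cdot\mid u,a)$ be the distribution of $\Pi_\tau$ given $y_u=a$. Bayes' rule gives
$$J'_e(\tau-1)-J'_e(\tau)=\ln\frac{pr(\Pi_\tau\mid c_e)}{pr(\Pi_\tau)}-\ln\frac{pr(\Pi_\tau\mid c_e,y_{u_e})}{Q(\Pi_\tau\mid u_e,y_{u_e})}.$$
The expectation of the second logarithm is an average of relative entropies, so it is nonnegative. The expectation of the first is the information in (8). Thus the other blocks contribute at most $o(r)$ in all.

Removing a killed clause from the sum costs at most $k\ln(1/\eta)$. Put $\sigma'=\max(\sigma-1,0)$ and sum over the turns after $\sigma'$. The block which owns turn $\sigma$ was set aside, so
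$$\Phi_{\sigma'}\le H_\sigma+k\ln(1/\eta)\,E\{N\}+o(r).\tag{10}$$

*A lower bound on the potential.* Given $c_e$ and $\Pi_{\sigma'}$, the mean of $J_e(\sigma')$ is a relative entropy. The relative entropy of $P$ with respect to $Q$ is at least $E_P\psi-\ln E_Qe^\psi$ for every function $\psi$. Take $\psi=-10$ when $c_e$ is violated and $\psi=0$ otherwise. Writing $w=w_{m_{\sigma'}}$, we get
$$E\{J_e(\sigma')\mid c_e,\Pi_{\sigma'}\}\ge(1-e^{-10})\,w(c_e)-10\,pr(y\text{ violates }c_e\mid c_e,\Pi_{\sigma'}).$$

The expected number of clauses violated by $y$ is at most $(\beta+k\alpha\eta)r$.

If $\sigma\ge1$, the property of Lemma 4 gives $E\sum_ew(c_e)\ge(3.55\,\omega-o(1))r$. If $\sigma=0$, then $m_0$ is fixed, and by (7) the signs of the uncrowded clauses are on average nearly uniform. In that case the expected sum over the uncrowded clauses is $2^{-k}$ times their number, up to $o(r)$, and $2^{-k}n\ge(5\omega-o(1))r$.

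In both cases, omitting a clause which is crowded, killed or set aside loses at most 1. Therefore
$$\Phi_{\sigma'}\ge\Big(3.54\,\omega-\frac{k^2\alpha^2+\alpha}{t}-10(\beta+k\alpha\eta)-o(1)\Big)r-E\{N\}.\tag{11}$$

Choose $\eta$, $\beta$ and $t$, depending only on $k$ and $\alpha$, so that
$$h(\eta)+(k^2\alpha^2+\alpha)/t+10(\beta+k\alpha\eta)\le0.01\,\omega.$$
Then (9), (10) and (11) give
$$(1+k\ln(1/\eta))\,E\{N\}\ge(0.02\,\omega-o(1))r.$$
But (3) and Lemma 1c give $E\{N\}\le(80\,tc+o(1))r$. For a small enough $c$, depending only on $k$ and $\alpha$, this is a contradiction. ∎

## 5. Conclusions

For a constant number of passes, the memory needed for random k-SAT changes its order exactly at the limit of local algorithms. Any cost above $LOC$ is reached with $O(r)$ bits. Any attainable cost below $LOC$ needs $\Theta(r\log r)$ bits, which is enough to store the instance and search exhaustively. A lower bound on $LOC$, for any problem of Section 2, is therefore also a lower bound for all constant-pass algorithms with $o(r\log r)$ bits, whatever they compute. Chromatic Number and Set Cover were proposed in [6] as further applications of flow equations. Both fit Section 2 in their sparse forms, the latter with each element lying in $k$ random sets.

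These are bounds on memory and passes, not on running time. They do not cover a heuristic which rescans the clauses after each of its $r$ assignments. Some limit on passes is necessary, because exhaustive search needs only $O(r)$ bits. With $O(r)$ bits, Theorem 4 excludes up to a small constant times $\log r$ passes. It remains open whether Theorem 3b holds for that many passes, and whether either result extends to a power of $r$.
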